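# The Number of Equivalent Keys in Random Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In authentication protocols based on random selection, the key is an unordered collection of $L$ linear functions from $GF(2)^n$ to $GF(2)^a$, and each challenge is answered by a randomly chosen one of them. Different keys can produce exactly the same distribution of answers. We ask how many keys can be equivalent in this sense. We show that the maximum over all keys and all $n$ and $a$ is finite and equals
$$2^{(1/4+o(1))\,L\log_2^2L}\qquad(L\to\infty).$$
For each $n$ and $a$, we determine the logarithm of the maximum up to $O(L\log L\log\log L)$. This also counts the strong solutions which can share one weak solution in the algebraic attack of Krause and Hamann. As a consequence, a learner who chooses the challenges can list all keys equivalent to the secret one in time $2^{(1/4+o(1))L\log_2^2L}\,\mathrm{poly}(n,a)$. Unless $\mathrm{NP}=\mathrm{RP}$, worst-case reconstruction in time polynomial in $n$ and $L$ is impossible, even if $a=2$ and the key is unique.

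**Keywords:** Random Selection, Equivalent Keys, Algorithmic Learning, Additive Codes, Entropy Method

## 1 Introduction

Linear functions are cheap in hardware but easy to learn. The principle of random selection, used for instance in the RFID protocols of [9], tries to remove this weakness by sharing $L$ linear functions $f_1,\ldots,f_L:GF(2)^n\to GF(2)^a$. On a challenge $u$, the prover returns $f_l(u)$ for a fresh, secret and uniformly distributed index $l$.

Krause and Hamann [8] introduced the associated learning problem $RandomSelect(L,n,a)$ and attacked it in two stages. Linearization first yields a *weak solution*. It encodes, for each $u$, the multiset $\{f_1(u),\ldots,f_L(u)\}$, called a signature. The functions themselves, the *strong solution*, are then assembled from signatures. They show that the second stage succeeds for most keys if $2^a$ is large compared with $nL^4$.

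For some keys, no algorithm can carry out the second stage. Identify $GF(2)^2$ with $GF(4)$ and consider
$$\{u\mapsto cu\mid c\neq0\}\qquad\text{and}\qquad\{u\mapsto cu^2\mid c\ne0\}.$$
These two keys have no function in common. Yet both answer $0$ with $0$, and every other challenge with a uniformly distributed nonzero element. We call keys with the same answer distributions *equivalent*.

The question of this paper is how large a class of equivalent keys can be. The logarithm of the maximum is the largest amount of key entropy that random selection can hide from an observer with unlimited time and data. Since equivalent keys authenticate equally well, it also bounds the effective key length that can be lost through equivalence.

Matching up the signatures of the $n$ unit vectors in all possible ways gives the upper bound $(L!)^{n-1}$. This leaves open whether the ambiguity can keep growing with the dimensions. We prove that it cannot, and that the maximum is
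$$\left(\tfrac14+o(1)\right)L\log^2L\quad\text{bits}.$$
(All logarithms are binary.) The lower bound is a pigeonhole argument with $n\approx a\approx\frac12\log L$. Our main task is to show that no key, of any dimensions, does asymptotically better.

The closest earlier work belongs to coding theory. A key defines an additive code with codewords $(f_1(u),\ldots,f_L(u))$. Two keys are equivalent if corresponding codewords are rearrangements of each other, and equal if a single rearrangement works for all $u$. For $a=1$, these notions coincide by MacWilliams' extension theorem [10]. Such extension theorems are known to fail over vector space alphabets; see Wood [15] and Dyshko [4,5], where unextendable isometries are related to coverings by subspaces. So the existence of examples like the one above is not new. To the best of our knowledge, the maximal number of equivalent keys has not been determined, or even bounded independently of $n$ and $a$.

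Two further lines of work are related. Chen, De and Vijayaraghavan [2] recover the components of a mixture of two incomparable subspaces, a case in which they are unique. Briët et al. [1] bound the dimension of a linear space of matrices, over a large enough field, by a product of two maximal ranks. Our Theorem 4 has a similar product form, but it concerns sets without linear structure.

The paper is organized as follows. Section 2 states the main theorem and proves the lower bound. Section 3 studies the functions which occur in a class, and section 4 derives the upper bound. Section 5 treats random keys and the complexity of reconstruction, where we also answer a question from [8, section 6] in the worst case. The two longer proofs are given in appendix A.

## 2 The Approach

We fix $n,a\ge1$ and $L\ge3$, and write $k=\lceil\log L\rceil$. Linear functions are identified with $(a\times n)$-matrices over $GF(2)$. The letters $u$ and $\lambda$ denote elements of $GF(2)^n$ and $GF(2)^a$, respectively, which are uniform when used as random variables. All implied constants are absolute.

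**Definition 1.** *A key is a multiset $X=\{F_1,\ldots,F_L\}$ of $(a\times n)$-matrices. Its signature at $u$ is the multiset $sgt_X(u)=\{F_1u,\ldots,F_Lu\}$. Two keys are equivalent if their signatures agree at every $u$. We denote by $N(L,n,a)$ the size of a largest equivalence class, and put $N(L)=\sup_{n,a}N(L,n,a)$.*

In [8], a key is written as an $(n\times L)$-matrix $A$ over $GF(2^a)$, up to the order of its columns. By Theorems 3 and 4 and relation (6) of that paper, the weak solution $t(A)$ and the collection of all signatures determine each other. Hence our classes are exactly the sets of strong solutions with a common value of $t$.

Let $\mathcal H$ be the space of real functions of $(\lambda,u)$ with the inner product $\langle g,g'\rangle=\mathbb E_{\lambda,u}[gg']$. To a matrix $F$ we assign the unit vector $\varphi(F)\in\mathcal H$ given by $\varphi(F)(\lambda,u)=(-1)^{\lambda^TFu}$. Averaging over $\lambda$ first gives
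$$\langle\varphi(F),\varphi(G)\rangle=\Pr_u[Fu=Gu]=2^{-\mathrm{rank}(F+G)}.\tag{1}$$
In particular, $\varphi$ is injective and all these inner products are positive. We write $\Pi_V$ for the orthogonal projection onto a subspace $V$.

**Theorem 1** *For keys $X=\{F_1,\ldots,F_L\}$ and $Y=\{G_1,\ldots,G_L\}$, the following statements are equivalent.*

*a) $X$ and $Y$ are equivalent keys.*

*b) $\sum_l\varphi(F_l)=\sum_l\varphi(G_l)$.*

*c) For every $\lambda$, the multisets $\{\lambda^TF_l\}$ and $\{\lambda^TG_l\}$ agree.*

*d) The signatures agree at all $u$ of Hamming weight at most $\log L+1$.*

*If these statements fail, then $\Pr_u[sgt_X(u)\ne sgt_Y(u)]\ge 1/(2L)$.*

**Proof:** For fixed $u$, the function $\lambda\mapsto\sum_l(-1)^{\lambda^TF_lu}$ is the Fourier transform of $sgt_X(u)$. For fixed $\lambda$, the same sum as a function of $u$ is the Fourier transform of $\{\lambda^TF_l\}$. Thus a), b) and c) are equivalent, and they imply d).

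Suppose that b) fails. Then for some $\lambda$, the difference of its two sides is a nonzero function $d(u)$ with at most $2L$ nonzero Fourier coefficients. Choose $u^*$ of least weight $r$ with $d(u^*)\neq0$. Among the vectors supported within the support of $u^*$, the function $d$ is nonzero only at $u^*$. Its restriction to these vectors therefore has $2^r$ nonzero Fourier coefficients. So $2^r\le2L$, and d) fails.

The last claim is the usual uncertainty principle:
$$\max|d|\le 2L\,\mathbb E|d|\le2L\Pr[d\ne0]\max|d|.\qquad\square$$

By c), transposing all matrices preserves equivalence, so $N(L,n,a)=N(L,a,n)$. We can now state the main result. Let
$$\Lambda=\max\{\,ij\mid i,j\in\mathbb Z,\ 0\le i\le a,\ 0\le j\le n,\ i+j\le k\,\}.$$

**Theorem 2** *For all $n,a\geq1$ and $L\ge3$,*
$$L\,(\Lambda-3k-2)\le\log N(L,n,a)\le L\,(\Lambda+O(k\log k)).$$
*In particular, $\log N(L)=\frac14L\log^2L+O(L\log L\log\log L)$.*

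**Proof of the lower bound:** Choose $i,j$ attaining $\Lambda$. Consider the keys whose matrices vanish outside the first $i$ rows and the first $j$ columns. There are at least $2^{ijL}/L!\ge2^{L(\Lambda-k)}$ such keys. The class of one of them is determined by the multiplicity of each of the $2^i$ possible answers at each of the $2^j$ relevant challenges. Since $2^{i+j}\le2L$, these keys fall into at most $(L+1)^{2L}\le2^{2L(k+1)}$ classes. $\square$

The upper bound is proved in three steps.

(1) Only $2^{O(k^2)}$ matrices occur in the keys of one class.

(2) Only $2^{\Lambda+O(k\log k)}$ of them have a noticeable projection onto any given subspace of $\mathcal H$ whose dimension is about $L$.

(3) Up to lower order terms, a bound as in (2) limits the number of choices per summand in a sum of $L$ vectors with a prescribed value.

## 3 On the Functions Occurring in Equivalent Keys

**Definition 2.** *The pool $P$ of a key $X$ is the set of all matrices which occur in at least one key equivalent to $X$.*

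If $X=\{F_1,\ldots,F_L\}$, then by Theorem 1 every $G\in P$ satisfies
$$Gu\in\{F_1u,\ldots,F_Lu\}\quad\text{and}\quad\lambda^TG\in\{\lambda^TF_1,\ldots,\lambda^TF_L\}\tag{2}$$
for all $u$ and $\lambda$. Together, these two conditions remove the dependence on $n$ and $a$. As in the list decoding of linear maps [7], we begin with differences of small rank.

**Theorem 3** *Let $P$ be the pool of a key.*

*a) For every matrix $F$ and integer $r\ge0$, at most $(2^rL)^{2r}$ matrices $G\in P$ satisfy $\mathrm{rank}(F+G)\le r$.*

*b) $|P|\le2^{5k^2}$.*

**Proof:** a) Call $w\in GF(2)^a$ popular if $w\in\{(F+F_1)u,\ldots,(F+F_L)u\}$ holds with probability at least $2^{-r}$ over $u$. These probabilities sum to at most $L$, so at most $2^rL$ vectors are popular.

Let $G\in P$, and suppose that $\Delta=F+G$ has rank at most $r$. Each $w$ in the column space of $\Delta$ satisfies $\Pr_u[\Delta u=w]\ge2^{-r}$, so it is popular by (2). In the same way, the row space of $\Delta$ lies in a set of at most $2^rL$ vectors which does not depend on $G$. Finally, $\Delta$ is a sum of $r$ outer products, each of a vector from its column space and a vector from its row space. This gives a).

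b) By (2), each $G\in P$ agrees with some $F_l$ on a fraction of at least $1/L$ of all inputs. Then $\mathrm{rank}(F_l+G)\le k$ by (1). Hence $|P|\le L(2^kL)^{2k}\le2^{4k^2+k}$. $\square$

**Corollary 1** *For all $L\geq 3$ it holds that $N(L)\le2^{5Lk^2}$.* $\square$

This is already the right order of magnitude in the exponent. However, no bound on the size of the pool can give the constant $\frac14$. Let $L=2^k$ and $n=a=k$, and let $X$ consist of the multiplications by the elements of $GF(2^k)$. Every nonzero challenge has a uniformly distributed answer, and this remains true if a fixed matrix is added to all members of $X$. So the pool contains all $2^{k^2}$ matrices. We therefore need a finer statement.

**Theorem 4** *Let $P$ be the pool of a key, let $\gamma=k^{-3}$, and let $V\subseteq\mathcal H$ be a subspace of dimension at most $9L/\gamma$. Then*
$$\left|\{F\in P\mid\|\Pi_V\varphi(F)\|^2>\gamma\}\right|\le2^{\Lambda+O(k\log k)}.$$

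**Proof:** See appendix A.1.

The idea is as follows. Suppose that one value $Fu$ carries about $c$ bits of information on a matrix $F$ from this set. Suppose also that $m$ values do not suffice to predict a further one. We show that this forces $\dim V$ to be at least about $2^{c+m}$. Thus about $k-c$ values nearly determine $F$, and they cost $c(k-c)\le k^2/4$ bits.

## 4 On Counting the Keys in a Class

By Theorem 1, the keys in a class are representations of one vector as a sum of $L$ vectors $\varphi(F)$. The next theorem bounds the number of such representations in general.

**Theorem 5** *Let $h,M\ge1$ and $0<\gamma\le\frac14$. Let $\mathcal P$ be a set of at most $2^h$ unit vectors in a Euclidean space, with pairwise nonnegative inner products. Suppose that for every subspace $V$ of dimension at most $9L/\gamma$, at most $M$ vectors $z\in\mathcal P$ satisfy $\|\Pi_Vz\|^2>\gamma$. Then the number of tuples in $\mathcal P^L$ with any given sum is at most*
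$$\left(64LM\cdot2^{4\gamma h^2}\right)^L.$$

**Proof:** See appendix A.2.

**Proof of the upper bound in Theorem 2:** Let $P$ be the pool of a key $X$. We apply Theorem 5 to $\mathcal P=\varphi(P)$ with $\gamma=k^{-3}$. The inner products are nonnegative by (1). Theorem 3 allows $h=5k^2$, and Theorem 4 allows $M=2^{\Lambda+O(k\log k)}$.

By Theorem 1, ordering the keys equivalent to $X$ yields distinct tuples with the same sum. Since $4\gamma h^2=100k$, the logarithm of their number is at most
$$L\,(6+k+\log M+100k)=L\,(\Lambda+O(k\log k)).$$
The statement on $N(L)$ follows because $\Lambda\le\lfloor k^2/4\rfloor$, with equality for $n,a\ge\lceil k/2\rceil$. $\square$

An observer with unlimited data learns the class of the key and nothing more. Hence Theorem 2 has the following interpretation.

**Corollary 2** *The supremum of the conditional entropy $H(X\mid\text{class of }X)$, taken over all $n$, $a$ and all distributions of the key $X$, is $(\frac14+o(1))L\log^2L$.* $\square$

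## 5 On Computing Equivalent Keys

We first note that a uniformly random key is rarely ambiguous if one dimension is large compared with $\log L$ and with the logarithm of the other dimension. This is a simple variant of [8, Theorem 5] in which all signatures may be used.

**Theorem 6** *If $F_1,\ldots,F_L$ are independent and uniform, then $\{F_1,\ldots,F_L\}$ is equivalent to a different key with probability at most $L^3\min\{a2^{-n},n2^{-a}\}$.*

**Proof:** By transposition, it suffices to prove the bound $aL^3 2^{-n}$. Let $x_l^i$ be row $i$ of $F_l$. For $i\ge2$, $l\ne l'$ and any $l''$, the relation $x_l^1+x_{l'}^i=x_{l''}^1+x_{l''}^i$ is nontrivial and has probability $2^{-n}$. Suppose that none of these relations holds.

By Theorem 1 c), an equivalent key can be ordered so that its $l$-th matrix has first row $x_l^1$. Row $i\geq2$ of this matrix is some $x_{l'}^i$, and the sum of the two rows is some $x_{l''}^1+x_{l''}^i$. This forces $l'=l$. $\square$

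For arbitrary keys, Theorem 2 yields a reconstruction algorithm. We assume an oracle for $sgt_X$. A learner who chooses the challenges can simulate a call with error probability $\varepsilon$ by repeating one challenge $O(L^2\log(L/\varepsilon))$ times and rounding the observed frequencies.

**Theorem 7** *There is a randomized algorithm which, for every key $X$ and given an oracle for $sgt_X$, outputs the class of $X$ with probability at least $\frac23$ within time $2^{(1/4+o(1))L\log^2L}\,\mathrm{poly}(n,a)$.*

**Proof:** Let $X_j$ be the restriction of $X$ to the span of the unit vectors $e^1,\ldots,e^j$. We compute the class of $X_j$ for $j=0,\ldots,n$. Every key equivalent to $X_{j+1}$ arises from a key equivalent to $X_j$ by distributing the elements of $sgt_X(e^{j+1})$ among its $L$ functions. This gives at most $N(L)\,L!$ candidates, from which we remove duplicates by sorting.

We compare each candidate with the oracle at $s$ random points of the span of $e^1,\ldots,e^{j+1}$. Correct candidates always pass. By Theorem 1, a wrong one passes with probability at most $e^{-s/(2L)}$. By Corollary 1 and a union bound, some $s=\mathrm{poly}(L,\log n)$ makes all $n$ stages correct with probability at least $\frac23$. In this case, the running time is $N(L)\,L!\,\mathrm{poly}(n,a,L)$, and Theorem 2 applies. $\square$

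The constant $\frac14$ is optimal here because of the size of the output. One might still hope for a fast algorithm when the answer is unique. Following [8], call a key *$sgt(2)$-identifiable* if no other key has the same signatures at all inputs of weight at most two.

We use the known fact that there is a polynomial-time reduction from SAT to the completion of partial Latin squares which preserves the number of solutions [3,16]. By the Valiant–Vazirani theorem [14], a randomized polynomial-time algorithm which completes every uniquely completable partial Latin square therefore implies $\mathrm{NP}=\mathrm{RP}$.

**Theorem 8** *Let $a=2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm with a signature oracle reconstructs every $sgt(2)$-identifiable key in time polynomial in $n$ and $L$.*

**Proof:** We encode the standard correspondence between completions and triangle decompositions. Take a partial Latin square of order $q$ with $L$ empty cells, and put $n=\max\{3q,L\}$. Choose distinct unit row vectors $r_i,c_j,s_m$ for its rows, columns and symbols. Define three sets, each of size $L$:

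- $R_1=\{r_i+c_j\mid\text{cell }(i,j)\text{ is empty}\}$,
- $R_2=\{r_i+s_m\mid\text{symbol }m\text{ is missing in row }i\}$,
- $R_3=\{c_j+s_m\mid\text{symbol }m\text{ is missing in column }j\}$.

Consider the keys whose first rows form $R_1$, whose second rows form $R_2$, and whose row sums form $R_3$. The vector $(r_i+c_j)+(r_{i'}+s_m)$ lies in $R_3$ only if $i=i'$. Reading such a matrix as "put $m$ into cell $(i,j)$" gives a bijection between these keys and the completions. Their common signature at any $u$ can be computed in polynomial time from $R_1,R_2,R_3$ by Fourier inversion over the four values of $\lambda$.

Now suppose that the completion is unique, and let $X$ be its key. Let $\{G_1,\ldots,G_L\}$ have the same signatures as $X$ at all inputs of weight at most two, and fix $\lambda\ne0$. These signatures determine how many of the vectors $\lambda^TG_l$ have a one in any given coordinate, and how many have ones in any given pair of coordinates.

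So the weights of these vectors sum to $2L$ and their squares sum to $4L$, as they do for $X$. Hence all the weights equal two, and the pair counts determine the multiset $\{\lambda^TG_l\}$. Thus $\{G_1,\ldots,G_L\}$ has the row multisets $R_1,R_2,R_3$ and equals $X$.

This shows that $X$ is $sgt(2)$-identifiable, and reconstructing it completes the square. $\square$

## 6 Discussion

A key has $Lna$ bits, but its signatures leave at most $(\frac14+o(1))\log^2L$ bits per function undetermined, and this amount is attained. The result is asymptotic in $L$. For the small values of $L$ proposed for RFID tags, the error term in Theorem 2 exceeds the main term, and Corollary 1 and Theorem 6 are the explicit statements. Our results do not address the conjecture of [8] on the complexity of passive learning.

Two questions remain. First, we have only located $\log N(L)-\frac14L\log^2L$ between $-O(L\log L)$ and $O(L\log L\log\log L)$. Second, Theorem 2 gives the leading term of $\log N(L,n,a)$ only if $\Lambda$ grows faster than $k\log k$. In particular, the leading term for a fixed output length $a\ge2$ is not determined here.

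## A The Proofs of Theorems 4 and 5

### A.1 The Proof of Theorem 4

Let $S=\{F\in P\mid\|\Pi_V\varphi(F)\|^2>\gamma\}$, which we may suppose to be nonempty. We may also suppose that

- $k\ge100$, since otherwise Theorem 3 b) suffices,
- $a\le n$, by transposition,
- $a+n>k$, since otherwise $|S|\le2^{an}=2^\Lambda$.

Put $a'=\min\{a,k\}$. Over the integers $0\le i\le a'$, the product $i(k-i)$ is largest at $i=\min\{a,\lfloor k/2\rfloor\}$, and this $i$ satisfies $k-i\le n$. Therefore
$$\Lambda=\max_{0\le i\le a'}i(k-i).\tag{3}$$
We use the parameters $\delta=\gamma/4$ and $b=\lceil10\log k\rceil\le k$.

**Definition 4.1** *For an integer $c$, a pair $(u,w)$ is $c$-heavy if at least $2^{-c}|S|$ matrices $F\in S$ satisfy $Fu=w$. For $F\in S$, let $c(F)$ be the least $c\ge0$ with $\Pr_u[(u,Fu)\text{ is }c\text{-heavy}]\ge\delta$.*

For each $u$, at most $2^c$ pairs $(u,w)$ are $c$-heavy. No pair is $(-1)$-heavy.

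**Lemma 4.1** *There is some $c$ with $0\le c\le a'+2$ for which $S'=\{F\in S\mid c(F)=c\}$ has at least $|S|/(4k)$ elements.*

**Proof of Lemma 4.1:** By (2), the matrices in $S$ take at most $2^{a'}$ values at each $u$. So for uniform $F\in S$, the pair $(u,Fu)$ fails to be $(a'+2)$-heavy with probability at most $\frac14$. For a fixed $F$ with $c(F)>a'+2$, this probability exceeds $1-\delta\geq\frac12$. Hence at least half of $S$ has $c(F)\le a'+2$. There are at most $k+3\le2k$ such values of $c$. $\square$

We fix this $c$ and this $S'$, and put
$$m=k-c+b,\qquad T=2^{kb+(b+c)m},\qquad B=(2^bL)^{2b}.$$
Note that $1\le m\le2k$. We will show that
$$|S'|<4^b\,TB.\tag{4}$$
This implies $\log|S|\le c(k-c)+O(kb)$. Since $c\le a'+2$, relation (3) gives $c(k-c)\le\Lambda+2k$, and the theorem follows.

Given $u_1,\ldots,u_m$, the *cell* of $F\in S'$ is the set of all $F'\in S'$ with $F'u_i=Fu_i$ for every $i$. Choose $u_1,\ldots,u_m$ and $F\in S'$ independently and uniformly. Then choose $F'$ uniformly from the cell of $F$, and let
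$$\kappa=\mathbb E\left[2^{-\mathrm{rank}(F+F')}\right].$$
By (1), $\kappa$ is the probability that $F$ and $F'$ also agree at a fresh random input.

**Lemma 4.2** *If (4) fails, then $\kappa\le9k^{-6}$.*

**Proof of Lemma 4.2:** We use pairwise independent sampling as in [6]. Choose further independent uniform inputs $v_1,\ldots,v_b$. For $y\in GF(2)^b$, write $u_{i,y}=u_i+\sum_jy_jv_j$. Call $F\in S'$ *good* if for every $i\le m$ there is some $y$ such that $(u_{i,y},Fu_{i,y})$ is $c$-heavy.

For fixed $i$, the $2^b$ points $u_{i,y}$ are uniform and pairwise independent. For fixed $F\in S'$, each of them gives a $c$-heavy pair with probability at least $\delta$. By Chebyshev's inequality and a union bound over $i$, the matrix $F$ fails to be good with probability at most $m/(\delta2^b)$.

Now fix all the inputs. For a good $F$, the tuple $(Fu_1,\ldots,Fu_m)$ can be recovered by linearity from the following data:

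- the values $Fv_1,\ldots,Fv_b$, for which there are at most $2^{kb}$ possibilities by (2),
- for each $i$, a vector $y$ and the value $Fu_{i,y}$ of a $c$-heavy pair, for which there are at most $2^{b+c}$ possibilities.

So the good matrices lie in at most $T$ cells. The probability that $F$ is good and has a cell with fewer than $2^bB$ elements is thus at most $2^bTB/|S'|\le2^{-b}$.

If the cell has at least $2^bB$ elements, then Theorem 3 a) shows that $\mathrm{rank}(F+F')\le b$ has probability at most $2^{-b}$. Larger ranks contribute at most $2^{-b}$ to $\kappa$. Altogether,
$$\kappa\le(m/\delta+3)\,2^{-b}\le(8k^4+3)\,k^{-10}\le9k^{-6}.\qquad\square$$

The next lemma shows that a small value of $\kappa$ forces $V$ to have large dimension. The product of projections in its proof is borrowed from sequential decoding in quantum information theory (see, e.g., [13]). We need only elementary linear algebra.

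**Lemma 4.3** *It holds that $\gamma<\delta+2m^2\kappa+16k\,2^{-c-m}\dim V$.*

**Proof of Lemma 4.3:** Let $\mathcal G$ be the space of real functions on $S'$, with the inner product given by the uniform distribution. Let $g_{u,w}\in\mathcal G$ be the indicator function of $\{F\in S'\mid Fu=w\}$. We write $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

We first pass from $V$ to a subspace of $\mathcal G$. Let $\Omega$ be the matrix with rows indexed by $F\in S'$, columns indexed by $(\lambda,u)$, and entries $(-1)^{\lambda^TFu}/\sqrt{|S'|2^{n+a}}$. Then $\|\Omega\Pi_V\|_{HS}^2$ is the average of $\|\Pi_V\varphi(F)\|^2$ over $S'$, which exceeds $\gamma$.

Let $W\subseteq\mathcal G$ be the image of $\Omega\Pi_V$. Then $\dim W\le\dim V$ and
$$\|\Pi_W\Omega\|_{HS}\ge\|\Pi_W\Omega\Pi_V\|_{HS}=\|\Omega\Pi_V\|_{HS}.$$
Up to normalization, column $(\lambda,u)$ of $\Omega$ is $\sum_w(-1)^{\lambda^Tw}g_{u,w}$. Averaging over $\lambda$ removes the cross terms, so
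$$\gamma<\|\Pi_W\Omega\|_{HS}^2=\mathbb E_u\sum_w\|\Pi_Wg_{u,w}\|^2.\tag{5}$$

To bound the right-hand side, we generate $u$ as $u=u_0+\sum_{i=1}^mx_iu_i$, where $u_0,\ldots,u_m$ and $x\in GF(2)^m$ are independent and uniform. For $1\le i\le m$, let $Q_i^0$ be the orthogonal projection of $\mathcal G$ onto the functions which depend only on the $m$ values $Fu_j$ with $0\le j\le m$ and $j\ne i$. Thus $Q_i^0$ averages over the cells defined by these $m$ inputs. Put
$$Q_i^1=I-Q_i^0\qquad\text{and}\qquad Q_x=Q_1^{x_1}Q_2^{x_2}\cdots Q_m^{x_m}.$$
The factors need not commute. Nevertheless, summing over $x_m$, then over $x_{m-1}$, and so on, gives
$$\sum_xQ_xQ_x^*=I.\tag{6}$$
Moreover, $I-Q_x=\sum_iQ_1^{x_1}\cdots Q_{i-1}^{x_{i-1}}(I-Q_i^{x_i})$. Hence every $g\in\mathcal G$ satisfies
$$\|g-Q_xg\|^2\le m\sum_{i=1}^m\|(I-Q_i^{x_i})g\|^2.\tag{7}$$

Call $w$ *light* if $(u,w)$ is not $(c-1)$-heavy. Then
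$$\sum_w\|\Pi_Wg_{u,w}\|^2\le\sum_{w\text{ not light}}\|g_{u,w}\|^2+2\sum_w\|g_{u,w}-Q_xg_{u,w}\|^2+2\sum_{w\text{ light}}\|\Pi_WQ_xg_{u,w}\|^2.\tag{8}$$
We estimate the expectations of the three sums on the right.

*The first sum.* Its expectation is the probability that $(u,Fu)$ is $(c-1)$-heavy for uniform $F\in S'$. This is less than $\delta$, because $c(F)=c$.

*The second sum.* We apply (7). If $x_i=0$, then $g_{u,w}$ depends only on the values $Fu_j$ with $j\ne i$, so $(I-Q_i^0)g_{u,w}=0$.

If $x_i=1$, then $I-Q_i^{x_i}=Q_i^0$, and
$$\sum_w\|Q_i^0g_{u,w}\|^2=\Pr[Fu=F'u]=\Pr[Fu_i=F'u_i].$$
Here $F\in S'$ is uniform, and $F'$ is uniform in the cell of $F$ with respect to the inputs $u_j$, $j\ne i$. Since $u_i$ is independent of $F$ and $F'$, the expectation of this probability is $\kappa$. So the second sum has expectation at most $m^2\kappa$.

*The third sum.* For fixed $u$, the functions $g_{u,w}$ are pairwise orthogonal. If $w$ is light, then
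$$\|g_{u,w}\|^2<2^{1-c}|S|/|S'|\le8k\,2^{-c}.$$
The third sum is therefore at most $8k\,2^{-c}\|\Pi_WQ_x\|_{HS}^2$. For fixed $u_0,\ldots,u_m$, relation (6) gives $\sum_x\|\Pi_WQ_x\|_{HS}^2=\dim W$. So the expectation is at most $8k\,2^{-c-m}\dim V$.

Inserting these three estimates into (8) and comparing with (5) proves the lemma. $\square$

Suppose now that (4) fails. We have $c+m=k+b$ and $\dim V\le9k^32^k$. Lemmas 4.2 and 4.3 then give
$$k^{-3}<\tfrac14k^{-3}+72k^{-4}+144k^{-6},$$
which is false for $k\ge100$. This proves (4), and with it Theorem 4. $\square$

### A.2 The Proof of Theorem 5

We consider a random tuple with a fixed sum and show that it is always profitable to reveal part of it. Either some entries come from a small set and are cheap to describe, or one entry carries much information on the others. The second alternative uses the conditioning idea of Montanari [11] and of Raghavendra and Tan [12]. Entropies are measured in bits.

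Put $\alpha=\log(64LM)$ and $\beta=4\gamma h$.

**Definition 5.1** *A random tuple $Z=(Z_1,\ldots,Z_\ell)\in\mathcal P^\ell$, $0\le\ell\le L$, is admissible if its distribution is invariant under permutations of the positions and $\sum_iZ_i$ is constant. Its score is*
$$\sigma(Z)=H(Z)-\beta\sum_{i=1}^\ell H(Z_i)-\alpha\ell.$$

There are finitely many possible lengths and sums, and for each of them the admissible distributions form a compact set. So the score attains a maximum $\sigma^*$. The empty tuple shows that $\sigma^*\ge0$.

It suffices to prove that $\sigma^*=0$. Indeed, the uniform distribution on the $L$-tuples with a given sum is admissible. Its entropy is then at most $L(\alpha+\beta h)$, which is the claimed bound.

Suppose that $\sigma(Z)=\sigma^*>0$. An admissible tuple of length one is constant and has score $-\alpha$, so $\ell\ge2$. The positive semidefinite operator $\mathbb E[Z_1Z_1^T]$ has trace one. Let $V$ be spanned by its eigenvectors with eigenvalues greater than $\gamma/(8L)$, together with the constant vector $\sum_iZ_i$. Then $\dim V\le8L/\gamma+1\le9L/\gamma$. Hence the set
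$$S=\{z\in\mathcal P\mid\|\Pi_Vz\|^2>\gamma\}$$
has at most $M$ elements. Let $p=\Pr[Z_1\in S]$.

**Lemma 5.1** *It holds that $p<1/(16L)$.*

**Proof of Lemma 5.1:** Suppose not. Let $Y_i=Z_i$ if $Z_i\in S$, and $Y_i=*$ otherwise. Then
$$H(Y_i)\le p\log(e/p)+p\log M\le p\log(16eLM)<p\alpha.$$
Conditioned on any value of $Y=(Y_1,\ldots,Y_\ell)$, the entries of $Z$ in the starred positions form an admissible tuple. Its score is at most $\sigma^*$, and its expected length is $(1-p)\ell$. Averaging over $Y$ gives
$$H(Z\mid Y)\le\sigma^*+\beta\sum_iH(Z_i\mid Y)+\alpha(1-p)\ell.$$
We add $H(Y)<p\alpha\ell$ and use $H(Z_i\mid Y)\le H(Z_i)$. This yields $\sigma(Z)<\sigma^*$, a contradiction. $\square$

**Lemma 5.2** *The mutual information of $Z_1$ and $Z_2$ satisfies $I(Z_1;Z_2)\ge\dfrac1{4\gamma(\ell-1)}$.*

**Proof of Lemma 5.2:** Write $\bar z=z-\Pi_Vz$. Since $V$ contains the sum of the tuple, $\sum_i\bar Z_i=0$. By symmetry, $\mathbb E\bar Z_1=0$ and
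$$\mathbb E\langle\bar Z_1,\bar Z_2\rangle=-\frac{\mathbb E\|\bar Z_1\|^2}{\ell-1}\le-\frac{(1-p)(1-\gamma)}{\ell-1}\le-\frac1{2(\ell-1)}.$$

Define $\theta(z,z')=\max\{\langle\bar z,\bar z'\rangle,-\gamma\}$. If $z,z'\notin S$, the nonnegativity of the inner products gives
$$\langle\bar z,\bar z'\rangle=\langle z,z'\rangle-\langle\Pi_Vz,\Pi_Vz'\rangle\ge-\gamma.$$
So the truncation has an effect only if $z$ or $z'$ lies in $S$, and then it adds at most one. By Lemma 5.1,
$$\mathbb E\,\theta(Z_1,Z_2)\le-\frac1{2(\ell-1)}+2p\le-\frac3{8(\ell-1)}.\tag{9}$$

Let $Z'$ be an independent copy of $Z_1$. Then $\mathbb E\,\theta(Z_1,Z')\ge\mathbb E\langle\bar Z_1,\bar Z'\rangle=0$. Moreover, $\bar Z'$ has norm at most one and is orthogonal to all eigenvectors with eigenvalues greater than $\gamma/(8L)$. Therefore
$$\mathbb E\,\theta(Z_1,Z')^2\le\mathbb E\langle\bar Z_1,\bar Z'\rangle^2=\mathbb E\langle Z_1,\bar Z'\rangle^2\le\frac\gamma{8L}.$$
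The function $g=-\theta/\gamma$ is at most one, so $e^g\le1+g+g^2$. It follows that
$$\mathbb E\,e^{g(Z_1,Z')}\le1+\frac1{8\gamma L}.\tag{10}$$

For distributions $\mu$ and $\nu$ on a finite set, the Gibbs variational inequality states that the relative entropy, in nats, satisfies $D(\mu\|\nu)\ge\mathbb E_\mu g-\ln\mathbb E_\nu e^g$. We apply it to the distributions of $(Z_1,Z_2)$ and $(Z_1,Z')$. By (9) and (10),
$$I(Z_1;Z_2)\ge(\ln2)\,I(Z_1;Z_2)\ge\frac3{8\gamma(\ell-1)}-\frac1{8\gamma L}\ge\frac1{4\gamma(\ell-1)}.\qquad\square$$

Finally, conditioned on any value of $Z_1$, the tuple $(Z_2,\ldots,Z_\ell)$ is admissible. Consequently,
$$\begin{aligned}H(Z)&\le H(Z_1)+\sigma^*+\beta\sum_{i=2}^\ell H(Z_i\mid Z_1)+\alpha(\ell-1)\\&\le h+\sigma^*+\beta\sum_{i=1}^\ell H(Z_i)-\beta(\ell-1)\,I(Z_1;Z_2)+\alpha(\ell-1).\end{aligned}$$
By Lemma 5.2, $\beta(\ell-1)I(Z_1;Z_2)\ge h$. Hence $\sigma(Z)\le\sigma^*-\alpha$, which contradicts the choice of $Z$. Thus $\sigma^*=0$, and Theorem 5 follows. $\square$
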